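# Seeing around Corners: O(d²) Landmarks Determine a Generic Nonconvex Manifold of Dimension d ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landmark methods describe a data manifold by the geodesic distances from its points to a few landmarks. On a concave manifold, shortest paths bend along the boundary and merge, and hidden points may receive identical descriptions. We show that for generic shapes this loss occurs in dimension two but in no higher dimension. Let $M$ be a smooth compact connected domain with generic boundary in a Riemannian manifold of dimension $d\ge3$. Draw $d(d+1)/2+7d+1$ random landmarks from an arbitrarily small patch of its interior or of its boundary. Almost surely, the exact distance vectors of all points are distinct and, counted with multiplicity, determine $M$ up to isometry among compact connected Riemannian manifolds. Nothing is assumed about convexity, visibility, curvature, or loops. The number of landmarks is optimal up to the term $7d+1$. On compact subsets of the interior, positions are Lipschitz stable, and the metric is Hölder stable under a priori $C^1$ bounds. Examples show that neither genericity nor $d\ge3$ can be dropped.

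## 1. Introduction

Isomap [1] embeds a data manifold by treating its geodesic distances as Euclidean ones. Landmark Isomap [2] lowers the cost by computing distances to only a few points. The standard guarantees for both methods require the manifold to be isometric to a convex region [3]. Methods for nonconvex manifolds usually discard the distances affected by the boundary [4], or replace them by information from local tangent spaces [5, 6].

Liang, Qiao, and Xu [7] asked whether a landmark method can remain cheap and still represent manifolds with concavities and loops. Their EL-Isomap places the landmarks in a central region and lets each point use its own *available* subset of them. They noticed a conflict. Distances are *faithful*, that is, Euclidean, only when shortest paths do not bend. This favors clustered landmarks, whereas representing the whole manifold seems to require scattered ones. Behind the conflict lies a question that concerns every landmark method: do the distances to a few clustered landmarks contain the geometry of the parts that no landmark can see?

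The same question occurs in geometric inverse problems. Distances to the *whole* boundary determine a compact manifold [8], and so do their differences [9]. Distances to a small open patch determine a *closed* manifold, with Hölder stability [10]. Pavlechko and Saksala [11] proved that a small patch of the boundary suffices if the boundary is *strictly convex*. They showed that this hypothesis cannot simply be omitted, using a planar horseshoe from [12] in which whole curves have a single distance function. The injectivity results in [13] likewise require either the whole boundary or shortest paths that do not branch. To our knowledge, no earlier uniqueness theorem covers a small patch in the presence of branching.

This paper makes three contributions. First, it removes convexity for generic boundaries in every dimension $d\ge3$, for interior and for boundary landmarks. Second, it does so with a number of landmarks that depends only on $d$, however many corners the shortest paths must turn. Third, it shows that the plane is different: no number of landmarks suffices for all generic planar domains.

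Section 2 states the results and derives reconstruction and stability from a landmark selection theorem. Section 3 proves that theorem. Section 4 gives the counterexamples, and Sections 5 and 6 contain a discussion and the conclusion.

## 2. From Faithful to Unfaithful Distances

### 2.1. Motivation and Setting

Suppose that a shortest path leaves $x$ in a given direction and meets the boundary. It can then choose how long to follow the boundary and how far to travel afterwards. Further contacts seem to add further choices. However, each new contact must be tangential, and for a generic boundary this requirement uses up the preceding choice. One initial direction therefore reaches only a two-dimensional set. In the plane, this set can contain an entire patch of landmarks. For $d\ge3$ it cannot.

Fix a smooth closed Riemannian manifold $(N,g)$ of dimension $d\ge3$. Let $\mathcal B$ be the open set of functions $\rho\in C^\infty(N)$ for which $0$ is a regular value and
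$$M=M_\rho=\{\rho\ge0\}$$
is connected with nonempty boundary. A property is *generic* if it holds on a residual, hence dense, subset of $\mathcal B$. Thus only the boundary is perturbed, never the metric. Every compact connected Riemannian manifold with nonempty smooth boundary has the form $M_\rho$. Taking $N$ to be a flat torus covers smooth bounded domains in $\mathbb R^d$ and in flat cylinders.

Write $M^\circ$ for the interior of $M$ and $\operatorname{dist}$ for distance within $M$. A *minimizer* is a unit-speed shortest path in $M$. Let $Y$ be either $M^\circ$ or $\partial M$, with its Riemannian measure. For landmarks $y=(y_1,\dots,y_n)\in Y^n$, put
$$u_i(x)=\operatorname{dist}(x,y_i),\qquad R(x)=(u_1(x),\dots,u_n(x)),\qquad m=\frac{d(d+1)}2 .$$
The vector $R(x)$ is the row of $x$ in the landmark distance matrix.

A *quadratic cone* is the zero set of a nonzero quadratic form. Vectors $v_i$ lie on no common quadratic cone exactly when the tensors $v_i\otimes v_i$ span the $m$-dimensional space of symmetric tensors. An *available subset* for $x\in M^\circ$ is a set of $m$ landmarks different from $x$, each joined to $x$ by a unique minimizer, whose directions at $x$ lie on no common quadratic cone. The term comes from [7], but here these minimizers may bend.

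We use one classical fact [14]. A minimizer is $C^1$ with Lipschitz velocity, is a geodesic in $M^\circ$, and has acceleration normal to $\partial M$ at almost every time of contact. Differentiating $\rho(\gamma)=0$ gives, at almost every such time,
$$\ddot\gamma=-\frac{\operatorname{Hess}\rho(\dot\gamma,\dot\gamma)}{|\nabla\rho|^2}\,\nabla\rho. \tag{1}$$
This yields *compactness of minimizers*: if $\rho_\nu\to\rho$, any sequence of minimizers in $M_{\rho_\nu}$, rescaled to $[0,1]$, subconverges in $C^1$ to a minimizer in $M_\rho$. Indeed, the accelerations are bounded, and the domains differ by diffeomorphisms tending to the identity.

### 2.2. The Algorithm

The procedure below is stated for exact data. Step 2 recovers the metric from the eikonal equation, as in [8]. The new issue is whether its solution is unique at hidden points.

*Input.* The set of rows $\mathcal X=R(M)\subset\mathbb R^n$. Let $\mathcal X^\circ$ be its interior as a topological manifold.

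*Output.* The geodesic distances between all points.

*Step 1.* At almost every point of $\mathcal X^\circ$, form an $n\times d$ matrix whose columns are a basis of the tangent space. Denote its rows by $b_i^T$.

*Step 2.* Solve the linear equations $b_i^TGb_i=1$, $1\le i\le n$, for a symmetric matrix $G$. Take $G^{-1}$ as the metric in that basis.

*Step 3.* For $r,r'\in\mathcal X^\circ$, return the supremum of $f(r)-f(r')$ over locally Lipschitz functions $f$ with $|df|\le1$ almost everywhere in this metric. Extend to $\mathcal X$ by continuity.

### 2.3. Accuracy and Stability

**Theorem 1 (landmark selection).** *Let $d\ge3$. For generic $M$, for either choice of $Y$, for every $n$, and for almost every $y\in Y^n$, the following hold.*

*(a) If $n\ge6d+1$, then $R$ is injective on $M$.*

*(b) If $n\ge m+7d+1$, then every point of $M^\circ$ has an available subset.*

*(c) If $n\ge m$, then $g$ is the only smooth Riemannian metric on $M$ that gives the functions $u_1,\dots,u_n$.*

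In particular, the landmarks may be drawn independently from any probability density on $Y$, however small its support. The proof is in Section 3. Call $(M,y)$ *good* if $R$ is injective and every interior point has an available subset. By Theorem 1, for generic $M$ almost every choice of $m+7d+1$ landmarks is good.

**Theorem 2 (accuracy).** *Let $(M,y)$ be good. Then $R$ is locally bi-Lipschitz on $M^\circ$, and the algorithm returns the distances of $M$.*

*Moreover, let $(M',g')$ be any smooth compact connected Riemannian manifold, with or without boundary, with $n$ landmarks and row map $R'$. Every bijection $\Theta:M'\to M$ satisfying $R\circ\Theta=R'$ is an isometry.*

*Proof.* (i) Fix $x_0\in M^\circ$, an available subset for it, and a chart. To a minimizer from $x$ to $y_i$ with initial vector $v$, attach the unit covector $-\langle v,\cdot\rangle$. It equals $du_i(x)$ whenever $u_i$ is differentiable at $x$. For available $i$, let $p_i$ be this covector at $x_0$.

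By uniqueness and compactness of minimizers, for each $\omega>0$ there is a coordinate ball about $x_0$ on which all covectors attached to $y_i$ are within $\omega$ of $p_i$. On this ball, the mean value theorem for Lipschitz functions gives
$$u_i(x+\xi)-u_i(x)=p(\xi),\qquad |p-p_i|\le\omega, \tag{2}$$
where $p$ is a convex combination of covectors attached at a point of the segment. Hence $u_i$ is differentiable at $x_0$, with differential $p_i$. Since the $p_i$ span the cotangent space, $R$ is bi-Lipschitz near $x_0$.

(ii) The map $R$ is a homeomorphism onto $\mathcal X$, so $\mathcal X^\circ=R(M^\circ)$. At almost every $x$, the tangent space in Step 1 is the image of $DR(x)$, and $b_i$ represents $du_i(x)$. The inverse metric solves Step 2. The solution is unique because the equations include those of an available subset. In Step 3, the functions $f\circ R$ are exactly the $1$-Lipschitz functions on $M^\circ$, so the output is the distance.

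(iii) The bijection $\Theta=R^{-1}R'$ is continuous, hence a homeomorphism. It preserves dimension and interior, and it is locally Lipschitz on the interior by (i).

Suppose that it is differentiable at an interior point $x'$. For $i$ available at $\Theta(x')$, the distance function $u_i'=u_i\circ\Theta$ is positive and differentiable at $x'$, so its differential has unit length. The quadratic form
$$p\longmapsto |D\Theta^*p|_{g'}^2-|p|_g^2$$
therefore vanishes on all available $du_i$, and so is zero. Thus $D\Theta$ is an isometry almost everywhere. It follows that $\Theta$ is locally $1$-Lipschitz in the interior and, by the area formula, preserves volume.

We finish with a standard volume argument (compare [15]). Take interior points $x',z'$ at a small distance $2r$. The images of their open $r$-balls are disjoint, and they fill all but a fraction $o(1)$ of the $r$-balls about $\Theta(x')$ and $\Theta(z')$. These two centers are therefore at distance at least $2r(1-o(1))$, locally uniformly. Hence $\Theta$ preserves the lengths of interior paths, and so preserves distance. □

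For full patches we obtain the counterpart of the main theorem of [11], with genericity in place of strict convexity.

**Corollary 3 (partial distance data).** *Let $M_1,M_2$ be domains of dimension at least three for which the conclusions of Theorem 1 hold. Let $U_j$ be a nonempty open subset of $M_j^\circ$ or of $\partial M_j$. Suppose that a diffeomorphism $\phi:U_1\to U_2$ satisfies*
$$\{\operatorname{dist}_1(x,\cdot)|_{U_1}:x\in M_1\}=\{\operatorname{dist}_2(x,\phi(\cdot)):x\in M_2\}.$$
*Then $M_1$ and $M_2$ are isometric.*

*Proof.* For large $n$ and almost every $y\in U_1^n$, both $(M_1,y)$ and $(M_2,\phi(y))$ are good. Their row maps are injective and have the same image, so Theorem 2 applies. □

**Theorem 4 (stability).** *Let $(M,y)$ be good, let $K\subset M^\circ$ be compact, and let $\Lambda\ge1$. There is $C=C(M,y,K,\Lambda)$ with the following properties.*

*(a) For $x\in K$ and $x'\in M$, we have $\operatorname{dist}(x,x')\le C|R(x)-R(x')|_\infty$.*

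*(b) Let $g'$ be a smooth metric on $M$ with $\Lambda^{-1}g\le g'\le\Lambda g$ and $|\nabla g'|\le\Lambda$. If its row map for the same landmarks satisfies $\sup_M|R'-R|_\infty\le\varepsilon$, then $|g'-g|\le C\sqrt\varepsilon$ on $K$.*

*Proof.* Part (a) follows from the local bi-Lipschitz bound, injectivity, and compactness. For (b), it suffices to treat small $\varepsilon>0$ and points $x$ in the concentric half of a ball on which (2) holds. Put $r=\sqrt\varepsilon$ and $Q(p)=|p|_{g'(x)}^2-|p|_{g(x)}^2$. Fix an available index $i$.

(i) Follow a $g'$-minimizer from $x$ towards $y_i$ for length $r$. The displacement $\xi$ has $|\xi|_{g'(x)}\le r+Cr^2$, and $u_i$ decreases by at least $r-2\varepsilon$. The covector $p$ in (2) thus satisfies $|p|_{g'(x)}\ge1-Cr$. It also satisfies $|p|_{g(x)}\le1+Cr$. Hence $Q(p)\ge-Cr$.

(ii) Let $q$ be the covector attached to a $g$-minimizer from $x$ to $y_i$. The triangle inequality through a point at a fixed small distance along this minimizer gives
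$$u_i(x+\xi)\le u_i(x)+q(\xi)+C|\xi|^2 .$$
Choose $\xi$ with $|\xi|_{g'(x)}=r$ and $q(\xi)=-r|q|_{g'(x)}$. Since $u_i'$ decreases by at most $r+Cr^2$, we obtain $|q|_{g'(x)}\le1+Cr$. Hence $Q(q)\le Cr$.

(iii) Both $p$ and $q$ are within $\omega$ of $p_i$, and $\max_i|Q(p_i)|$ is a norm on quadratic forms. Therefore $\|Q\|\le Cr+C_0\omega\|Q\|$, with $C_0$ independent of $\omega$. Choosing $\omega\le1/(2C_0)$ proves (b). □

### 2.4. Cost and Relation to EL-Isomap

On a neighborhood graph, each landmark costs one run of Dijkstra's algorithm. The rows considered here therefore correspond to $O(d^2)$ runs and $O(d^2)$ stored numbers per point, independently of the shape. As in EL-Isomap, the landmarks may be clustered, and the available subset varies from point to point. EL-Isomap uses the *values* of the distances, which bending makes non-Euclidean. Step 2 uses their *differentials*, which have unit length however the paths bend.

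## 3. The Strategy for Landmark Selection

We now prove Theorem 1. Auxiliary smooth maps are understood to be defined on open subsets of their stated domains. We repeatedly use the following observation.

> (∗) If $F(z,s)$ is smooth, its zeros of finite order in $s$ are covered by countably many smooth graphs $s=\theta(z)$.

To see this, apply the implicit function theorem to $\partial_s^jF$ wherever $\partial_s^jF=0\ne\partial_s^{j+1}F$, and take a countable subcover for each $j$.

### 3.1. Shortest Paths along a Generic Boundary

Let $\Phi^t$ be the geodesic flow on the unit tangent bundle $SN$, and let $\gamma_v$ be the geodesic with initial vector $v$. Put
$$\rho_j(v)=\partial_t^j\,\rho(\gamma_v(t))\big|_{t=0}.$$
The unit tangent bundle of $\partial M$ is $\Sigma=\{\rho_0=\rho_1=0\}$. Denote its geodesic flow by $\Psi^s$. We begin with a form of the usual transversality argument.

**Lemma 5 (avoidance).** *Let $P$ be a finite-dimensional manifold and let $Z\subset\mathcal B\times P$. Suppose that near each $(\rho,p)\in Z$, the set $Z$ lies in the zero set of a map $H$ into $\mathbb R^\ell$, with $\ell>\dim P$, such that:*

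- *$H$ is a smooth function of $p$ and of finite jets of $\rho$ at finitely many points depending smoothly on $p$;*
- *for some $h_1,\dots,h_\ell\in C^\infty(N)$, the derivative of $a\mapsto H(\rho+\sum a_ih_i,p)$ at $0$ is invertible.*

*Then the projection of $Z$ to $\mathcal B$ is meagre.*

*Proof.* Take a closed neighborhood $\mathcal V\times K$ of the point, with $K$ compact, inside an open set where the derivative remains invertible. The set of $\rho\in\mathcal V$ for which $H(\rho,\cdot)$ vanishes somewhere on $K$ is closed. For fixed $\rho\in\mathcal V$, the solutions $(a,p)$ of $H(\rho+\sum a_ih_i,p)=0$ near $\{0\}\times K$ form a manifold of dimension $\dim P$. Its projection to $\mathbb R^\ell$ is null, so the closed set has empty interior. Countably many such neighborhoods cover $Z$. □

Finiteness of the number of boundary arcs was proved for analytic Euclidean obstacles in [16], and singularities of generic obstacle problems were studied in [17]. We need the following version.

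**Lemma 6 (finite contact).** *For generic $\rho$:*

*(a) every zero of $t\mapsto\rho(\gamma_v(t))$ has finite order;*

*(b) along every geodesic of $\partial M$, the acceleration (1) has only zeros of finite order;*

*(c) the contact times of any minimizer form finitely many closed intervals, some of which may be points.*

*Proof.* For (a), apply Lemma 5 with $P=SN$, $H=(\rho_0,\dots,\rho_{\ell-1})$, and $h_i=\xi^{i-1}$, where $\xi(\gamma_v(t))=t$ near $0$.

Let $\gamma$ be a minimizer or a boundary geodesic, and put $k_j(t)=\rho_j(\dot\gamma(t))$. By (1), $k_j'=k_{j+1}+O(|k_2|)$ almost everywhere. Suppose that $\dot\gamma(t_0)\in\Sigma$, and let $r\ge2$ be least with $k_r(t_0)\ne0$. Repeated integration gives
$$k_2(t)=\frac{k_r(t_0)+o(1)}{(r-2)!}(t-t_0)^{r-2}+O\big(|t-t_0|\sup|k_2|\big),$$
where the supremum is taken between $t_0$ and $t$. Taking suprema shows that $\sup|k_2|=O(|t-t_0|^{r-2})$, so the last term is negligible. This proves (b), and shows that $k_2$ has no zero in a punctured neighborhood of $t_0$.

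At a contact time other than an endpoint, $k_1=0$. By Rolle's theorem, every excursion into $M^\circ$ between two such times contains a zero of $k_2$. Infinitely many excursions would accumulate at some $t_0$ with $\dot\gamma(t_0)\in\Sigma$, which we have just excluded. □

Call $(v,T)$, with $T>0$, a *regular leg* if $\gamma_v(T)\ne\gamma_v(0)$, if $\Phi^Tv\in\Sigma$, and if every nonzero Jacobi field along $\gamma_v$ with $J(0)=J(T)=0$ satisfies $d\rho(J'(T))\ne0$. The last condition is automatic when $N$ is flat.

**Lemma 7 (legs of minimizers).** *Let $\gamma:[0,L]\to M$ be a minimizer. If $0<T<L$, $\gamma((0,T))\subset M^\circ$, and $\gamma(T)\in\partial M$, then $(\dot\gamma(0),T)$ is a regular leg.*

*Proof.* Only the Jacobi field condition needs proof. Choose an auxiliary metric in which the level sets of $\rho$ near $0$ are totally geodesic, and let $\operatorname{Exp}$ be its exponential map. For a field $V$ along $\gamma$ vanishing at both ends, let $I(V)$ be the second derivative at $\varepsilon=0$ of the $g$-energy of $\operatorname{Exp}(\varepsilon V)$. This quadratic form is continuous in $H^1$. Its polarization is the usual index form when one argument is supported in $(0,T)$.

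Let $W$ be supported in a short interval about $T$ and tangent to the level sets of $\rho$. If $V$ is smooth with compact support in $(0,T)$, the variation generated by $V+\eta W$ stays in $M$ for small $|\varepsilon|$. Hence $I(V+\eta W)\ge0$.

A Jacobi field with $J(0)=J(T)=0$, extended by zero, is an $H^1$ limit of such fields $V$. Integration by parts therefore gives
$$0\le I(J+\eta W)=2\eta\langle J'(T),W(T)\rangle+\eta^2I(W)$$
for all $\eta$. Thus $J'(T)$ is normal to $\partial M$. It is nonzero if $J\neq0$. □

A *test curve* is a curve $v(s)$ in $SN$ of one of two kinds.

1. It is an orbit of $\Psi^s$.
2. It lies in one sphere $S_xN$ and is a nonconstant integral curve of the following vector field: a fixed vector of $T_xN$, projected onto the regular level sets in $S_xN$ of a polynomial of degree at most two.

For given $\rho$, the germs of each kind form a finite-dimensional family. The next lemma prevents a whole test curve of rays from touching the boundary along regular legs.

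**Lemma 8 (finite tangency).** *For generic $\rho$ and every smooth family $v(z,s)$ of test curves, the pairs $(z,s)$ for which $v(z,s)$ begins a regular leg are covered by countably many smooth graphs $s=\theta(z)$.*

*Proof.* We consider only $\rho$ satisfying Lemma 6.

(i) Let $v(s)$ be a test curve and $(v(0),T)$ a regular leg. Its *order* is the number $j\ge1$ for which $\rho_0=\dots=\rho_j=0\ne\rho_{j+1}$ at $\Phi^Tv(0)$. Define $\tau(s)$ implicitly by
$$\rho_j(\Phi^{\tau(s)}v(s))=\rho_j(\Phi^Tv(0)),\qquad\tau(0)=T, \tag{3}$$
and put
$$q(s)=\gamma_{v(s)}(\tau(s)),\qquad F_i(s)=\rho_i(\Phi^{\tau(s)}v(s))\quad(i=0,1).$$
We claim that, for generic $\rho$, the functions $F_0$ and $F_1$ never both vanish to infinite order at $0$.

(ii) Suppose that they do. We first show that $q(s)-q(0)$, in a chart, vanishes only to finite order.

For a curve of the first kind, put $\tilde v(s)=\Phi^{-s}v(s)$ and $\tilde\tau(s)=\tau(s)+s$. The derivative of $\tilde v$ is the image under $D\Phi^{-s}$ of the vertical lift of the acceleration (1). By Lemma 6(b),
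$$\tilde v(s)=v(0)+s^r\zeta+O(s^{r+1})$$
for some $r\ge1$ and some nonzero vector $\zeta$ tangent to the fiber of $SN$. For the second kind, the same holds with $\tilde v=v$, $\tilde\tau=\tau$, and $r=1$.

The vector $\zeta$ generates a nonzero Jacobi field $J$ perpendicular to $\gamma=\gamma_{v(0)}$, with $J(0)=0$, and
$$q(s)=\gamma(\tilde\tau(s))+s^rJ(T)+O(s^{r+1}).$$
If $q(s)-q(0)=O(s^{r+1})$, perpendicularity forces $J(T)=0$ and $\tilde\tau(s)-T=O(s^{r+1})$. Then
$$F_1(s)=s^r\,d\rho(J'(T))+O(s^{r+1}).$$
The leading coefficient is nonzero because the leg is regular. This contradicts the assumption on $F_1$.

(iii) Hence some coordinate function $\xi$ centered at $q(0)$ has $\xi(q(s))=cs^e+O(s^{e+1})$, with $c\ne0$ and $e\ge1$. Put $h_i=\chi\xi^i$, where the cutoff $\chi$ equals $1$ near $q(0)$ and $0$ near $\gamma(0)$. Replacing $\rho$ by $\rho+\sum a_ih_i$ does not change the germ $v(s)$. At $a=0$,
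$$\partial_{a_i}F_0(s)=h_i(q(s))+F_1(s)\,\partial_{a_i}\tau(s)=c^is^{ei}+O(s^{ei+1}).$$
Thus, for every $\ell$, the map
$$H=\big(F_0^{(e)}(0),F_0^{(2e)}(0),\dots,F_0^{(\ell e)}(0)\big)$$
has a triangular, invertible derivative in $a$.

Formula (3) defines $H$ for all nearby $\rho$, $T$, and parameters of the test curve. For the first kind, we extend $\Psi^s$ to tangent vectors near $\Sigma$ as the flow of (1). The map $H$ depends only on these parameters and on finite jets of $\rho$ at the two ends of the leg. Lemma 5, applied for each kind and each order $j$, proves the claim.

(iv) Now take a family $v(z,s)$. Near a regular leg of order $j$, all regular legs of order $j$ have $T=\tau(z,s)$, where $\tau$ is the smooth solution of $\rho_j(\Phi^\tau v(z,s))=0$. By the claim, each of them gives a zero of finite order in $s$ of one of the two functions $\rho_i(\Phi^{\tau(z,s)}v(z,s))$, $i=0,1$. Apply (∗) and take countable subcovers. □

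Put
$$k=\dim Y-(d-2),$$
so that $k=2$ for interior landmarks and $k=1$ for boundary landmarks. The following lemma makes the count of Section 2.1 precise.

**Lemma 9 (corners add no parameters).** *For generic $\rho$ there are countable families of smooth maps*
$$E_0:SN\times\mathbb R^{k-1}\to N,\qquad f:SN\to\Sigma,\qquad E:\Sigma\times\mathbb R^k\to N$$
*such that each statement below holds for some member of the family and some $s$ or $\sigma$.*

*(a) If $\gamma_v(t)\in Y$, then $\gamma_v(t)=E_0(v,\sigma)$.*

*(b) If a minimizer with initial vector $v$ touches $\partial M$ at a time other than an endpoint, its velocity there is $\Psi^sf(v)$.*

*(c) If a minimizer starts with a vector on the $\Psi$-orbit of $w$ and ends in $Y$, its endpoint is $E(w,\sigma)$.*

*Proof.* By Lemma 6(a) and (∗), every time at which $\gamma_v$ meets $\partial M$ is one of countably many smooth functions of $v$. This proves (a) for $Y=\partial M$. For $Y=M^\circ$, take $\sigma=t$.

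Suppose that a minimizer leaves the boundary with velocity $\Psi^sw$ and next touches it, before its end, with velocity $w^+=\Phi^T\Psi^sw$. By Lemmas 7 and 8, $s$ is one of countably many smooth functions of $w$. By the first paragraph, so is $T$, and hence so is $w^+$. After composition with a smooth retraction onto $\Sigma$ from a neighborhood of it, these maps take values in $\Sigma$.

If $v\in\Sigma$, start this recursion from $v$. Otherwise start from the velocity at the first positive contact time, which is one of countably many smooth functions of $v$. By Lemma 6(c), finitely many steps reach any given contact. The finite compositions form a countable family, which proves (b).

For (c), start the recursion from $w$ and continue to the last contact interval that begins before the end. The endpoint is then $\gamma_{\Psi^sw'}(t)$ with $t\ge0$, where $w'$ is one of countably many smooth functions of $w$. Part (a) adds $k-1$ parameters to $s$. □

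### 3.2. The Directions to the Landmarks

**Lemma 10 (few directions on a cone).** *For generic $\rho$ and almost every $y\in Y^n$, the following holds. For every $x\in M^\circ$ and every quadratic cone in $T_xN$, at most $m+d-1$ landmarks different from $x$ are reached from $x$ by minimizers starting in the cone. For $x$ in any countable set fixed in advance, the bound is $m-1$.*

*Proof.* The pairs $z=(x,Q)$, where $Q$ is a quadratic form of norm one on $T_xN$, form a manifold of dimension $d+m-1$. Regard $Q$ also as a symmetric operator, and let $v$ be a unit vector with $Q(v)=0$.

If $Qv\ne0$, then $v$ is a regular zero of $Q$ on the sphere. If $Qv=0$, then $v$ is a regular zero of the linear form $\langle Qe,\cdot\rangle$, where $e$ is a local vector field with $Qe\ne0$. In either case, a flow box parametrizes the nearby zeros by test curves. So the unit vectors of all cones are covered by countably many smooth families
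$$v(z,\alpha,s),\qquad\alpha\in\mathbb R^{d-3},$$
whose $s$-curves are test curves of the second kind.

Consider a minimizer that starts with such a vector and ends in $Y$. If it has no contact before its end, Lemma 9(a) expresses its endpoint through $z$ and $(d-2)+(k-1)$ parameters. Otherwise it begins with a regular leg, and Lemma 8 eliminates $s$. Lemma 9(b, c) then expresses the endpoint through $z$ and $(d-3)+k$ parameters. Both counts equal $\dim Y-1$.

The tuples $y$ having $b$ such landmarks for a common $z$ thus lie in countably many smooth images of manifolds of dimension
$$n\dim Y-b+(d+m-1).$$
They form a null set when $b=m+d$. If $x$ is fixed, $z$ has only $m-1$ parameters, and $b=m$ suffices. □

### 3.3. Separating the Points

Call an index $i$ *tied* for $(x,x')$ if there are distinct minimizers $A_i$ from $y_i$ to $x$ and $B_i$ from $y_i$ to $x'$ of the same length. We allow $x=x'$. The common length is positive, so $y_i\notin\{x,x'\}$.

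If the two paths leave $y_i$ in different directions, moving $y_i$ breaks the tie. If they leave together and branch later, this may fail, and we must move the boundary. A single first variation handles both cases.

**Lemma 11 (few ties).** *For generic $\rho$ and almost every $y\in Y^n$, no pair $(x,x')\in M\times M$ has more than $6d$ tied indices.*

*Proof.* For a minimizer $\gamma$ and a smooth vector field $X$ on $N$, the first variation of length is
$$\lambda_\gamma(X)=\int_0^L\langle\nabla_{\dot\gamma}X,\dot\gamma\rangle\,dt=\langle X,\dot\gamma\rangle\Big|_0^L-\int_0^L\langle X,\ddot\gamma\rangle\,dt. \tag{4}$$
Put $\lambda_i=\lambda_{A_i}-\lambda_{B_i}$.

(i) *For generic $\rho$ and almost every $y$, the $\lambda_i$ span a space of dimension at most $2d$, for every $(x,x')$ and every choice of paths.*

Fix a set $I$ of $2d+1$ indices. A *configuration* consists of $\rho$, a tuple $y\in\overline Y^{\,n}$, points $x,x'\in M_\rho$, and, for each $i\in I$, minimizers $A_i,B_i$ of equal length from $y_i$ to $x,x'$. Here the two paths may coincide. Rescale the paths to $[0,1]$ and give them the $C^1$ topology. The space of configurations is second countable. Its projection to $\mathcal B$ is proper, by compactness of minimizers.

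Take a configuration with paths $A_i^0,B_i^0$ whose $\lambda_i$ are independent. Choose vector fields $X_j$, $j\in I$, with $\lambda_i(X_j)=\delta_{ij}$. Let $\psi_a$ be the time-one flow of $X_a=\sum a_jX_j$. Let $\mathcal N$ be a small closed neighborhood of the configuration. Its projection $Z$ to the pairs $(\rho,y)$ is closed.

Fix any $(\rho,y)$ with $y\in\overline Y^{\,n}$. Call a small vector $a$ *bad* if $(\rho\circ\psi_a^{-1},\psi_ay)\in Z$. For each bad $a$, choose a witnessing configuration in $\mathcal N$. Write its endpoints as $\psi_ax_a$ and $\psi_ax_a'$, with $x_a,x'_a\in M_\rho$, and its lengths as $T_i(a)$.

Let $a$ and $b$ be bad. Transport the path $A_i$ chosen for $a$ by $\psi_b\psi_a^{-1}$, and join its end to $\psi_bx_b$. This gives a competitor for $T_i(b)$. Do the same with $a$ and $b$ exchanged. Since $\lambda_\gamma$ is continuous in the $C^1$ topology, for small enough $\mathcal N$, $a$, and $b$ we obtain
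$$\big|T_i(b)-T_i(a)-\lambda_{A_i^0}(X_{b-a})\big|\le\tfrac14|b-a|_\infty+C\operatorname{dist}(x_a,x_b).$$
The same estimate holds with $B_i^0$ and $x'_a,x'_b$. Subtracting, and using $\lambda_i(X_{b-a})=b_i-a_i$, gives
$$|b-a|_\infty\le2C\big(\operatorname{dist}(x_a,x_b)+\operatorname{dist}(x_a',x_b')\big). \tag{5}$$
The bad vectors are therefore a Lipschitz image of a subset of $M_\rho\times M_\rho$. They form a null set in $\mathbb R^{2d+1}$.

Let $\mu(\rho)$ be the measure in $Y^n$ of the fiber of $Z$ over $\rho$. By Fubini's theorem, $\mu(\rho\circ\psi_a^{-1})=0$ for almost every small $a$. So $\mu$ vanishes on a dense subset of $\mathcal B$. It is also upper semicontinuous, because $Z$ is closed and nearby domains differ by diffeomorphisms close to the identity. Hence $\mu$ vanishes on a residual set. Countably many neighborhoods $\mathcal N$ cover all configurations with independent $\lambda_i$, which proves (i).

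(ii) *A dependent tie shares a boundary arc with another tie.*

Assume (i), and assume that the landmarks are distinct. Fix $(x,x')$ and choose paths for all its tied indices. Let $S$ index a basis of the span of their $\lambda_i$, so that $|S|\le2d$.

By (4), $\lambda_i$ is a vector-valued measure. It consists of atoms at $y_i,x,x'$ and a nonatomic part on the boundary arcs of $A_i$ and $B_i$. If $\dot A_i(0)\ne\dot B_i(0)$, it has an atom at $y_i$ that no other $\lambda_j$ has. In that case it occurs in no linear relation.

Let $i\notin S$ be tied. It follows that $\dot A_i(0)=\dot B_i(0)$, and that $\lambda_i$ is a combination of those $\lambda_j$, $j\in S$, for which $A_j$ and $B_j$ have a common initial vector $v_j$.

Let $[0,t_0]$ be the longest initial interval on which $A_i=B_i$. Both paths continue beyond $t_0$, and they have the same velocity there. By Lemma 6(c), each is an interior geodesic or a boundary geodesic immediately after $t_0$. They cannot be of the same type, since they would then agree for longer. So one of them, say $A_i$, follows $\partial M$ while the other lies in $M^\circ$.

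This arc of $A_i$ is disjoint from all of $B_i$, because two minimizers from $y_i$ can meet only at equal times. By Lemma 6(b), it contains a subarc on which $\ddot A_i\ne0$. That subarc lies in the support of $\lambda_i$. Apart from finitely many points, it is therefore covered by the finitely many closed boundary arcs of the paths $A_j,B_j$ just described. One of these contains a smaller subarc, along which the velocities agree up to sign.

Traverse $A_i$ backwards from an inner point of this subarc to $y_i$. By Lemma 9(b), the initial vector lies on the $\Psi$-orbit of $\pm f(v_j)$. Lemma 9(c) gives
$$y_i=E(\pm f(v_j),\sigma),\qquad\sigma\in\mathbb R^k, \tag{6}$$
for some $j\in S$.

(iii) *Counting.*

If more than $6d$ indices are tied, then (6) holds for $4d+1$ indices outside $S$. Each of these landmarks loses $\dim Y-k=d-2$ parameters. The unit vectors $v_j$, which are based at the landmarks $y_j$, add at most $2d(d-1)$ parameters. For $d\ge3$,
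$$(4d+1)(d-2)-2d(d-1)=2d^2-5d-2>0.$$
So these tuples $y$ lie in countably many smooth images of manifolds of dimension less than $n\dim Y$. They form a null set. □

*Proof of Theorem 1.* Intersect the residual sets above over all $n$ and both choices of $Y$. Take distinct landmarks satisfying Lemmas 10 and 11, using a countable dense subset of $M^\circ$ in Lemma 10.

(a) If $x\ne x'$ and $R(x)=R(x')$, all $n$ indices are tied. Hence $n\le6d$.

(b) Given $x\in M^\circ$, discard the indices tied for $(x,x)$, and any index with $y_i=x$. At least $m+d$ landmarks remain, each joined to $x$ by a unique minimizer. By Lemma 10, their directions $v_i$ lie on no common quadratic cone. Select $m$ of them whose tensors $v_i\otimes v_i$ form a basis.

(c) Consider the interior points, other than landmarks, at which no choice of minimizers to the $n$ landmarks has all its directions on a quadratic cone. This set is open by compactness of minimizers, and dense by Lemma 10. At almost every point of it, all $u_i$ are differentiable. If $g'$ gives the same functions $u_i$, the covectors $du_i$ have unit length for both metrics, so $g'=g$ at such a point. By continuity, $g'=g$ on $M$. □

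## 4. Examples

The following lemma produces metrics that the landmarks cannot distinguish. It holds for all $d\ge2$.

**Lemma 12 (invisible changes).** *Let $V\subset M^\circ$ be a nonempty open set containing no landmark. Suppose that all $u_i$ are smooth on $V$ and that, at each point of $V$, their differentials lie on a quadratic cone. Then some smooth metric $g'\ne g$ has the same row map.*

*Proof.* Shrink $V$ so that the tensors $du_i\otimes du_i$ have constant rank, which is less than $m$. Choose a small nonzero smooth symmetric tensor $h$, compactly supported in $V$, with $h(du_i,du_i)=0$ for all $i$. Put $g'^{-1}=g^{-1}+h$.

Each $u_i$ is $1$-Lipschitz for $g'$, so $u_i\le\operatorname{dist}'(\cdot,y_i)$. From every point other than $y_i$ there is a short path along which $u_i$ decreases by exactly the $g'$-length of the path. Inside $V$ use a gradient line, and elsewhere use a $g$-minimizer. Consequently, the minimum of $u_i$ on the compact set
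$$\{z:\operatorname{dist}'(x,z)\le u_i(x)-u_i(z)\}$$
is attained at $y_i$. This gives $\operatorname{dist}'(x,y_i)\le u_i(x)$. □

### 4.1. Too Few Landmarks

**Proposition 13.** *For every $M$ and every $n<m$, there is a nonempty open set of tuples in $Y^n$ for which $R$ does not determine the metric.*

*Proof.* Take $y_0\in Y$ and a nearby interior point $x_0\neq y_0$, on the inward normal if $y_0\in\partial M$. For $x$ near $x_0$ and landmarks near $y_0$, the shortest paths of $N$ lie in $M$, and the $u_i$ are smooth. Fewer than $m$ covectors always lie on a quadratic cone, so Lemma 12 applies. □

Thus the count in Theorem 1(c) is optimal, and the count for recovering the whole manifold is optimal up to $7d+1$.

### 4.2. Concave Case in the Plane

The next example repeats the horseshoe of [11, 12].

**Proposition 14.** *For every $n$ there is a nonempty open set of smooth planar domains on which, for every choice of $n$ landmarks, $R$ is not injective and does not determine the metric.*

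*Proof.* Take a domain $\Omega$ with $n+1$ disjoint dead-end corridors, each of which turns through a half annulus. One corridor contains no landmark. Let $z$ be the midpoint of the inner wall of its turn. The tangent chord through $z$ ends transversally on the outer wall, and each half of the chord cuts the corridor. This arrangement persists under small perturbations of the boundary.

Let $W$ be the part of the corridor beyond both halves. A minimizer from a landmark to $W$ meets both halves. Between them it follows the chord, so it passes through $z$. Hence
$$u_i=u_i(z)+\operatorname{dist}(z,\cdot)\qquad\text{on }W.$$
On $W$, the map $R$ factors through one continuous real function, so it is not injective. On an open part of $W$ near $z$, $\operatorname{dist}(z,\cdot)$ is the length of a boundary arc plus a tangent segment, and is smooth. All $du_i$ coincide there, so Lemma 12 applies. □

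### 4.3. Loop Case in Higher Dimensions

Let $d\ge3$ and $M=\Omega\times\mathbb T^{d-2}$, with $\Omega$ as above and $\mathbb T^{d-2}$ a flat torus. Squared distances in a product add. For any $n$ landmarks, choose distinct $x,x'\in\Omega$ that their projections to $\Omega$ fail to separate. Then $(x,t)$ and $(x',t)$ have the same row. So genericity cannot be dropped in any dimension, even for flat manifolds. By Theorem 1, an arbitrarily small change of the boundary of this same manifold allows $6d+1$ landmarks to separate all points.

## 5. Discussion

The uniqueness results concern exact distances from all points of a smooth manifold. They do not give a convergence rate for a finite neighborhood graph. The constant in Theorem 4 depends on the shape and on the landmarks, and we have not bounded it near the boundary. It should be expected to be large behind long, winding corridors. Scattering the landmarks may therefore improve conditioning greatly, although uniqueness does not require it.

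Genericity is meant in the sense of Baire category, and symmetric shapes can be exceptional. For example, if all minimizers from $x$ to the landmarks first touch the same round hole in $\mathbb R^d$, their directions lie on a circular cone, and $x$ has no available subset. A quantitative condition on the boundary that controls the stability constant would be useful. We also leave open whether exactly $m$ landmarks suffice to recover an unknown generic nonconvex manifold, including its topology.

## 6. Conclusion

For a generic smooth domain of dimension $d\ge3$, the exact distances to $d(d+1)/2+7d+1$ random landmarks in any small patch almost surely determine the whole manifold, including the parts hidden behind any number of corners. The reason is that each additional boundary arc of a shortest path is paid for by a tangency condition. At the level of information, few landmarks and complicated concave shapes are therefore compatible in these dimensions. In the plane, the number of landmarks must depend on the shape.
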